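# Compactness in Distance Metric Learning: The Limits of Convex Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance metric learning (DML) is often required to be *compact*, that is, to describe a good metric with few projection vectors. Xie, Wu, Zhu and Xing pursue this goal by adding a convex regularizer to the convex Mahalanobis loss. We determine, up to one logarithmic factor, how much compactness any method of this form can guarantee. For $D$-dimensional data and a small constant excess loss, the nonconvex problem needs only $O(1)$ vectors. We show that (1) every spectral convex regularizer, including the three of Xie et al., needs $\Omega(D)$ vectors on an explicit dataset; (2) every convex regularizer needs $\Omega(\sqrt D/\log D)$ vectors on most rotations of an explicit dataset, even if the regularizer is random and its weight is tuned on the data; (3) a new random convex regularizer needs only $O(\sqrt D)$ vectors on every normalized dataset. In all three statements, eigenvalues of small total mass may be discarded. The main tool is a Dvoretzky-type theorem: on a random low-dimensional subspace, an arbitrary convex regularizer behaves like a spectral one.

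## 1 Introduction

The input to DML is a collection of similar and dissimilar pairs, and the output is a metric that tells the two kinds apart [2]. If the squared distance is $\|Ax-Ay\|^2$ with $A\in\mathbb R^{R\times D}$, the cost of storage and retrieval is proportional to the number $R$ of projection vectors. Learning $A$ directly is a nonconvex problem. Learning $M=A^\top A$ is convex, but the user no longer controls $R$.

Xie et al. [1] propose to regain this control through regularization. They relax three orthogonality-promoting regularizers into convex functions of $M$, with the aim of learning metrics that are balanced, generalizable and compact. They give theorems on the first two properties. For compactness they rely on the trace as a surrogate for the rank, and on experiments that return between 48 and 209 vectors for $D\le 1000$.

This leaves three questions. Do these regularizers guarantee compactness? Can another convex regularizer do better? Can any convex regularizer match the nonconvex problem? The last question is the hardest, because a general regularizer has no symmetry or smoothness and may contain random choices, such as a hidden random projection.

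We make the following contributions.

- We prove that every convex regularizer is approximately spectral when the signal lies in a random subspace of dimension $o(D/\log^2D)$ (Theorem 1).
- We construct datasets with a $2k$-dimensional signal on which spectral regularizers need $\Omega(k)$ vectors, and all convex regularizers need $\Omega(\min\{k,\,D/(k\log^2D)\})$ (Theorem 2).
- We give a convex regularizer that needs $O(\sqrt D)$ vectors on every normalized dataset, and $O(D/k)$ on the datasets above (Theorem 3).

For a small constant accuracy, the worst-case picture is as follows.

| Method | Projection vectors |
|---|---|
| Spectral convex regularizers, including those of [1] | $\Theta(D)$ |
| Best convex regularizer | between $\Omega(\sqrt D/\log D)$ and $O(\sqrt D)$ |
| Nonconvex problem | $O(1)$ |

## 2 Related Works

### 2.1 Low-Rank Distance Metric Learning

Jain, Mason and Nowak [3] analyze the estimation of low-rank metrics under norm constraints. Alishahi, Little and Phillips [4] study the effect of truncating a learned metric. The Barvinok–Pataki bound [5, 6] gives an optimal metric of rank $O(\sqrt m)$ for $m$ dissimilar pairs, which says nothing once $m\ge D^2$. Gaussian rounding [7] gives a nearly optimal metric of constant rank, but it is applied after the convex problem is solved.

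Lower bounds for Johnson–Lindenstrauss embeddings [8] and contrastive embeddings [9] concern data that have no good low-dimensional representation. Our datasets have many such representations, and we show that convex regularization does not select them.

### 2.2 Limits of Convex Regularization

Oymak et al. [10] prove sample complexity lower bounds for combinations of norms. Traonmilin, Gribonval and Vaiter [11] optimize over convex regularizers for recovery from linear measurements. The closest results in generality are those of Dauber et al. [12], who rule out distribution-independent regularizers as explanations of stochastic gradient descent, and Chornomaz, Moran and Waknine [13], who bound the dimension of convex reformulations of classification. We know of no earlier rank lower bound for all convex regularizers on data with good constant-rank solutions.

Theorem 1 follows Milman's concentration approach to Dvoretzky's theorem [14]. Decomposing a matrix by the scale of its spectrum, to balance net size against concentration, is a known device; see for example [15]. Our regularizer is the cross term of the Bures–Wasserstein distance [16]. Its linear anchor is related to anchored regression [17], where the anchor must correlate with the solution, and to symmetry breaking by a random external field in statistical physics.

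## 3 Preliminaries

**Distance Metric Learning.** We identify a pair $(x,y)$ with $z=x-y$. A dataset consists of finite multisets $\mathcal S,\mathcal D\subset\mathbb R^D$ of similar and dissimilar pairs. Let $\Sigma_{\mathcal S}$ and $\Sigma_{\mathcal D}$ be the averages of $zz^\top$ over them. The dataset is *normalized* if $\Sigma_{\mathcal S}=I$ and $\Sigma_{\mathcal D}\preceq 2I$: the similar pairs are whitened, and the signal-to-noise ratio is bounded. With margin $1$, the loss of [1] is then

$$L(M)=\operatorname{tr}M+\mathbb E_{z\in\mathcal D}\,(1-z^\top Mz)_+,\qquad L^*=\min_{M\succeq0}L(M).$$

**Compactness.** Eigenvalues are listed in decreasing order. For $M\succeq0$, put

$$\operatorname{tail}_R(M)=\sum_{i>R}\lambda_i(M)=\min_\Pi\operatorname{tr}(\Pi M),\tag{1}$$

where $\Pi$ ranges over orthogonal projections whose kernel has dimension at most $R$.

**Definition 1.** A matrix $M\succeq0$ is *$(R,\varepsilon)$-compact* if $L(M)\le L^*+\varepsilon$ and $\operatorname{tail}_R(M)\le\varepsilon$.

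Keeping the top $R$ eigenpairs of such a matrix gives $R$ projection vectors with loss at most $L^*+2\varepsilon$. Our lower bounds apply in particular to the exact rank, which is the measure used in [1].

**The nonconvex benchmark.** If $\xi\ge0$ has mean $1$ and $x\ge0$, then

$$\mathbb E(1-x\xi)_+\le(1-x)_++\mathbb E(1-\xi)_+\le(1-x)_++\tfrac12\sqrt{\operatorname{Var}\xi}.\tag{2}$$

The first inequality holds pointwise, as one checks for $x\le1$ and for $x\ge1$. Let $A=ZM^{1/2}$, where $Z\in\mathbb R^{R\times D}$ has independent $N(0,1/R)$ entries. Applying (2) with $\xi=\chi_R^2/R$ gives the Gaussian rounding bound

$$\mathbb E\,L(A^\top A)\le L(M)+1/\sqrt{2R}.\tag{3}$$

Thus $O(\varepsilon^{-2})$ vectors always suffice.

**Convex Regularization.** A *convex regularizer* is a convex function $\Omega$ from the positive semidefinite cone to $\mathbb R\cup\{+\infty\}$ that is not identically $+\infty$. It may be random, but it is independent of the dataset. A *solution* is any minimizer of $L+\gamma\Omega$ for any $\gamma>0$.

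We call $\Omega$ *spectral* if $\Omega(O^\top MO)=\Omega(M)$ for every orthogonal $O$. The regularizers CSFN, CVND and CLDD of [1] are spectral. With a smoothing constant $\epsilon_0>0$, they are

$$\|M-I\|_F^2+\operatorname{tr}M,\qquad \operatorname{tr}\big((M+\epsilon_0I)\log(M+\epsilon_0I)\big),\qquad -\log\det(M+\epsilon_0I)+\log(1/\epsilon_0)\operatorname{tr}M.$$

## 4 Constructions

### 4.1 A Hard Dataset

Let $2\le n\le D$, and let $\mathcal U\subset\mathbb R^n$ be a finite multiset with $\mathbb E_{u\in\mathcal U}\,uu^\top\preceq2I$. For $Q\in\mathbb R^{n\times D}$ with orthonormal rows, define a normalized dataset by

$$\mathcal S=\{\sqrt D\,e_i:1\le i\le D\},\qquad\mathcal D=\{Q^\top u:u\in\mathcal U\}.$$

Its loss is

$$L_Q(M)=\operatorname{tr}M+h(QMQ^\top),\qquad h(H)=\mathbb E_{u\in\mathcal U}(1-u^\top Hu)_+.$$

The *hard dataset* has $n=2k$ and the following $\mathcal U$. Let $\mathcal W$ be a finite multiset on the sphere of radius $\sqrt k$ in $\mathbb R^k$, over which every polynomial of degree at most $8$ has the same average as over the sphere. Such sets exist [18]. By taking the union of its images, we may assume that $\mathcal W$ is invariant under signed permutations of the coordinates. For each $w\in\mathcal W$, put four vectors in $\mathcal U$:

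$$(2w,0),\qquad(2w,0),\qquad(0,2w),\qquad(0,\sqrt2\,w).$$

Then $\mathbb E\,uu^\top=\operatorname{diag}(2I_k,\frac32I_k)$. Appendix B shows that $L^*=5/8$, attained at $M^*=Q^\top Q/(4k)$.

Under $M^*$, the pairs of the first block lie exactly on the margin, where the hinge penalizes anisotropy. A regularizer could try to leave the margin by slightly shrinking or inflating $M$. The second block prevents this, because it absorbs a deficit or surplus of trace more cheaply.

The dataset is easy for orthogonal projection vectors. For $R\le 2k$, take $A=(2R)^{-1/2}UQ$, with $U\in\mathbb R^{R\times2k}$ uniform among matrices with orthonormal rows. Then $\operatorname{tr}A^\top A=\operatorname{tr}M^*$. For $z\in\mathcal D$, the ratio $\|Az\|^2/z^\top M^*z$ is a scaled beta variable with mean $1$ and variance at most $2/R$. By (2), some such $A$ has excess loss at most $1/\sqrt{2R}$.

### 4.2 An Anchored Regularizer

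Draw $G\in\mathbb R^{r\times D}$ with independent $N(0,1/(rD))$ entries, and set

$$\Omega_G(M)=-\operatorname{tr}\big((GMG^\top)^{1/2}\big)=-\max\{\langle G,A\rangle:A\in\mathbb R^{r\times D},\ A^\top A\preceq M\}.\tag{4}$$

For the second equality, write $A=CM^{1/2}$ with $\|C\|_{\rm op}\le1$ and use the duality of the operator and nuclear norms. The constraint $A^\top A\preceq M$ is jointly convex, so $\Omega_G$ is convex and the regularized problem is a semidefinite program. The regularizer rewards $M$ for containing $r$ projection vectors aligned with the rows of $G$, which are nearly orthogonal when $r\ll D$.

## 5 Theoretical Analysis

We state the results here and give complete proofs in the appendices.

### 5.1 Analysis of Arbitrary Convex Regularizers

Averaging rotated copies of a matrix never increases a spectral convex regularizer. The smallest hinge loss obtainable in this way is

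$$h^\downarrow(H)=\min\big\{h(H'):H'\in\operatorname{conv}\{O^\top HO:O\in O(n)\}\big\}.$$

**Theorem 1.** *Fix $\mathcal U$ as in Section 4.1 and any convex regularizer $\Omega$. Let $Q$ be uniformly random. With probability at least $1-D^{-n}$, for every $M\succeq0$ with $\operatorname{tr}M\le1$ and $\Omega(M)<\infty$ there is $M'\succeq0$ such that*

$$\Omega(M')\le\Omega(M),\qquad L_Q(M')\le\operatorname{tr}M+h^\downarrow(QMQ^\top)+500\sqrt{n/D}\,\log D.$$

*If $\Omega$ is spectral, this holds for every $Q$ and without the last term.*

The error does not depend on the scale or regularity of $\Omega$. The proof uses only that its sublevel sets are convex.

### 5.2 Lower Bounds on Compactness

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Consider the hard dataset with $4\le k\le D/2$, and let $1\le R\le k/4$.*

- *If $\Omega$ is a spectral convex regularizer, then for every $Q$, no solution is $(R,\frac1{100})$-compact.*
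- *If $\Omega$ is any convex regularizer and $R\le cD/(k\log^2D)$, then with probability at least $1-D^{-2k}$ over $Q$, no solution is $(R,\frac1{100})$-compact.*

*More strongly, in both cases every $(R,\frac1{100})$-compact $M$ with $\Omega(M)<\infty$ admits an $M'$ with $\Omega(M')\le\Omega(M)$ and $L_Q(M')\le L_Q(M)-1/(512\sqrt R)$.*

The conclusion holds simultaneously for all weights and all minimizers, so neither tuning nor tie-breaking avoids it. By a union bound, it also survives choosing among $D^k$ regularizers after seeing the data.

It even survives letting $\Omega$ depend on $\Sigma_{\mathcal S}$ and $\Sigma_{\mathcal D}$. Add long dissimilar pairs, forming a fraction $\eta<1/(1024\sqrt R)$ of $\mathcal D$, so that $\Sigma_{\mathcal D}=2I$. Neither matrix now depends on $Q$, and $L$ changes by at most $\eta$ everywhere. Hence no solution is $(R,\frac1{200})$-compact.

### 5.3 Upper Bounds on Compactness

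**Theorem 3.** *Let $0<\gamma\le1$, and let $\widehat M$ be any measurably chosen minimizer of $L+\gamma\Omega_G$. On every normalized dataset,*

$$\mathbb E\,L(\widehat M)\le L^*+\sqrt3\,\gamma,\qquad\mathbb E\operatorname{tail}_{2r}(\widehat M)\le\frac{\sqrt{6D}}{\gamma r}.$$

*On the hard dataset with $3k\le D$, also $\mathbb E\operatorname{tail}_r(\widehat M)\le\gamma^{-1}\sqrt{6D/(rk)}$.*

On the hard dataset at constant accuracy, the anchored regularizer therefore needs $O(D/k)$ vectors, while $\Omega=0$ needs at most $2k$. So Theorem 2 is tight up to a factor $\log^2D$ throughout this range of $k$.

Let $R_{\rm cvx}(D,\varepsilon)$ be the least $R$ for which some random convex regularizer has, on every normalized dataset, an $(R,\varepsilon)$-compact solution with probability at least $1/2$.

**Corollary 1.** *There is an absolute constant $c'>0$ such that, for $0<\varepsilon\le1/100$ and all sufficiently large $D$,*

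$$c'\,\frac{\sqrt D}{\log D}\le R_{\rm cvx}(D,\varepsilon)\le902\,\frac{\sqrt D}{\varepsilon^2}.$$

*If only spectral regularizers are allowed, more than $\lfloor D/2\rfloor/4$ vectors are needed.*

*Proof.* For the lower bound, apply Theorem 2 with $k=\lceil\sqrt D/\log D\rceil$, conditionally on $\Omega$. Averaging gives a fixed $Q$ on which the success probability is at most $D^{-2k}$. For spectral regularizers take $k=\lfloor D/2\rfloor$. For the upper bound take $\gamma=\varepsilon/18$ and $r=\lceil450\sqrt D/\varepsilon^2\rceil$. By Markov's inequality, each condition of $(2r,\varepsilon)$-compactness fails with probability at most $1/10$. ∎

## 6 Conclusions

The worst-case number of projection vectors of the convex methods in [1] can be reduced from order $D$ to order $\sqrt D$ by changing the regularizer. No convex regularizer reduces it further by more than a logarithmic factor. Reaching the nonconvex benchmark takes another ingredient, such as rounding after the convex problem is solved.

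These bounds are asymptotic, their constants are not optimized, and they do not contradict the measurements in [1]. Two questions remain open: whether the logarithm can be removed, and whether the upper bound holds for exact rank.

## Appendix A. Proof of Theorem 1

### A.1 Proof Outline

Suppose first that $\Omega$ is spectral. Let $H=QMQ^\top$, and let the finite convex combination $\sum_ip_iO_i^\top HO_i$ attain $h^\downarrow(H)$. The matrices $\widetilde O_i=Q^\top O_iQ+I-Q^\top Q$ are orthogonal and satisfy $\widetilde O_iQ^\top=Q^\top O_i$. So $M'=\sum_ip_i\widetilde O_i^\top M\widetilde O_i$ has the required properties.

For general $\Omega$, put

$$\rho=\sqrt{n/D}\,\log D,\qquad\delta=70\rho,\qquad p=9D^{-10n}.$$

We may assume $\rho<1/500$, since otherwise $M'=M$ works. In particular $\log D\ge1$. The proof uses two lemmas, established below.

**Lemma 1.** *Let $f:\mathbb R^{n\times D}\to\mathbb R$ be $1$-Lipschitz in Frobenius norm, with $f(OX)=f(X)$ for all $O\in O(n)$. With probability at least $1-5D^{-10n}$,*

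$$|f(YOQ)-f(YQ)|\le\delta\quad\text{for all }O\in O(n)\text{ and all }Y\in\mathbb R^{n\times n}\text{ with }\|Y\|_F\le1.$$

**Lemma 2.** *Let $\mathcal C$ be a nonempty convex set of positive semidefinite matrices of trace at most $1$. There is a deterministic number $\bar m$ such that, with probability at least $1-p$,*

$$\inf_{M\in\mathcal C}h(QMQ^\top)\le\bar m+\delta,\qquad\inf_{M\in\mathcal C}h^\downarrow(QMQ^\top)\ge\bar m-4\delta.$$

We now deduce the theorem. Fix $v\in\{1/D,2/D,\dots,1\}$ and $\theta\in\{1/D,2/D,\dots,(D+1)/D\}$. For $\omega\in\mathbb R$, let

$$\mathcal C_\omega=\{M\succeq0:\operatorname{tr}M\le v,\ \Omega(M)\le\omega\}.$$

Define two events, both open in $Q$ and increasing in $\omega$:

- $E_\omega$: some $M\in\mathcal C_\omega$ has $h^\downarrow(QMQ^\top)<\theta$.
- $F_\omega$: some $M'\in\mathcal C_\omega$ has $h(QM'Q^\top)<\theta+6\delta$.

If $\mathcal C_\omega$ is empty or its number $\bar m$ exceeds $\theta+4\delta$, then $\Pr(E_\omega)\le p$ by Lemma 2. Otherwise the same lemma gives $\Pr(F_\omega)\ge1-p$.

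Let $\mathcal I=\{\omega:\Pr(E_\omega)\le p\}$. By monotonicity and continuity of measure,

$$\Pr\Big(\bigcup_{\omega\in\mathcal I}E_\omega\Big)\le p,\qquad\Pr\Big(\bigcap_{\omega\notin\mathcal I}F_\omega\Big)\ge1-p.$$

Thus, except with probability $2p$, the event $E_\omega$ implies $F_\omega$ for every $\omega$ at once. A union bound over $(v,\theta)$ gives failure probability at most $2pD(D+1)\le D^{-n}$.

Given $M$, take $\omega=\Omega(M)$, the least grid value $v\ge\operatorname{tr}M$, and the least grid value $\theta>h^\downarrow(QMQ^\top)$. Then $E_\omega$ holds. The event $F_\omega$ supplies $M'$, with total error at most $2/D+6\delta\le500\rho$. ∎

### A.2 Proof of Lemma 1

We use two standard Gaussian estimates [19]. First, if $\varphi$ is $\ell$-Lipschitz and $g$ is a standard Gaussian vector, then

$$\Pr\big(|\varphi(g)-\mathbb E\varphi(g)|>\ell s\big)\le2e^{-s^2/2}.\tag{5}$$

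Second, let $\Gamma\in\mathbb R^{n\times D}$ have independent $N(0,1/D)$ entries. Except with probability $2e^{-s^2/2}$, all its singular values lie within $(\sqrt n+s)/\sqrt D$ of $1$.

Realize the uniform matrix as $Q=(\Gamma\Gamma^\top)^{-1/2}\Gamma$, and take $s=\sqrt{20n\log D}$. Except with probability $2D^{-10n}$,

$$\|Q-\Gamma\|_{\rm op}\le6\rho,\qquad\|\Gamma\|_{\rm op}\le2.\tag{6}$$

Since $\mathbb Ef(YO\Gamma)=\mathbb Ef(Y\Gamma)$, it suffices to prove that $|f(YQ)-\mathbb Ef(Y\Gamma)|\le35\rho$ uniformly over $\|Y\|_F\le1$. By the singular value decomposition and left invariance, we may take $Y=\Lambda O$. Here $O\in O(n)$, $\Lambda=\operatorname{diag}(\sigma)$, $\sigma_1\ge\dots\ge\sigma_n\ge0$ and $\|\sigma\|\le1$.

**Decomposition.** Let $f_{\sigma,r}(X)$ be the expectation of $f(\Lambda X')$, where $X'$ keeps the first $r$ rows of $X$ and has independent $N(0,I/D)$ rows after them. Put

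$$J=\lceil\log_2(n+1)\rceil\le3\log D,\qquad r_j=\min\{2^j-1,n\}\quad(0\le j\le J).$$

Then

$$f(\Lambda O\Gamma)-\mathbb Ef(\Lambda\Gamma)=\sum_{j=1}^JZ_j,\qquad Z_j=f_{\sigma,r_j}(O\Gamma)-f_{\sigma,r_{j-1}}(O\Gamma).$$

The variable $Z_j$ depends on $O$ only through its first $r_j$ rows. For fixed $(\sigma,O)$, condition on the first $r_{j-1}$ rows of $O\Gamma$. Then $Z_j$ is a centered function of rows $2^{j-1},\dots,r_j$, with Lipschitz constant $\sigma_{2^{j-1}}$. By (5),

$$|Z_j|\le4\sigma_{2^{j-1}}\sqrt{n2^j\log D/D}\tag{7}$$

except with probability $2D^{-8n2^j}$.

**Nets.** Choose a $1/D$-net within the set of admissible $\sigma$, of size at most $(3D)^n$. For each $j$, choose a Frobenius $1/D$-net within the $r_j\times n$ matrices with orthonormal rows, of size at most $(3D^2)^{nr_j}$. At level $j$ there are at most $D^{3n2^j}$ pairs of net points. Hence (7) holds for all of them at all levels, except with probability

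$$\sum_{j\ge1}2D^{-5n2^j}\le3D^{-10n}.$$

Assume this event and (6).

**Summation.** Monotonicity of $\sigma$ gives $\sum_j2^j\sigma_{2^{j-1}}^2\le4$. By Cauchy–Schwarz, the bounds in (7) sum to at most $8\sqrt{Jn\log D/D}\le14\rho$.

For arbitrary $(\sigma,O)$, first replace $\sigma$ by a net point. This changes $f(\Lambda O\Gamma)-\mathbb Ef(\Lambda\Gamma)$ by at most $3/D$. Next, separately in each $Z_j$, replace the first $r_j$ rows of $O$ by a net point. This changes $Z_j$ by at most $4/D$. These errors total at most $(3+4J)/D\le15\rho$. Replacing $\Gamma$ by $Q$ costs at most $6\rho$, and $14+15+6=35$. ∎

### A.3 Proof of Lemma 2

The function $h$ is nonincreasing in the semidefinite order. Since $x\mapsto(1-x^2)_+$ is $2$-Lipschitz, matrices $B,B'$ of equal size with $n$ columns satisfy

$$|h(B^\top B)-h(B'^\top B')|\le2\,\mathbb E_u\|(B-B')u\|\le3\|B-B'\|_F.\tag{8}$$

Define $m(X)=\inf_{M\in\mathcal C}h(XMX^\top)$ and $\bar m=\mathbb E\,m(\Gamma)$. Taking $B=M^{1/2}X^\top$ in (8) shows that $m$ is $3$-Lipschitz in operator norm, and hence in Frobenius norm. By (5) and (6), except with probability $4D^{-10n}$,

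$$|m(Q)-\bar m|\le18\rho+3\sqrt{20}\,\rho\le\delta.\tag{9}$$

This gives the first assertion.

For the second, let

$$\mathcal A=\{A\in\mathbb R^{n\times D}:A^\top A\preceq M\text{ for some }M\in\mathcal C\},\qquad\mathcal B=\mathcal AQ^\top.$$

The set $\mathcal A$ is convex, lies in the Frobenius unit ball, and is invariant under left multiplication by $O(n)$. So Lemma 1 applies to its support function $f$. Assume the conclusion of that lemma.

The support functions of $\mathcal B$ and $\mathcal BO$ are $Y\mapsto f(YQ)$ and $Y\mapsto f(YO^\top Q)$. They differ by at most $\delta$ on the unit ball. By convex separation, every point of $\mathcal BO$ is at distance at most $\delta$ from $\mathcal B$, for every $O$.

Fix $M\in\mathcal C$ and put $H=QMQ^\top$. Let $A=(H^\dagger)^{1/2}QM$, where $\dagger$ denotes the pseudoinverse. Then $AQ^\top=H^{1/2}$. Also $A^\top A\preceq M$, because $M^{1/2}Q^\top H^\dagger QM^{1/2}$ is an orthogonal projection. Hence $H^{1/2}\in\mathcal B$.

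Let $\sum_ip_iO_i^\top HO_i$ attain $h^\downarrow(H)$, and let $\delta'>\delta$. For each $i$ there are $B_i\in\mathcal B$ and $M_i\in\mathcal C$ with

$$\|B_i-H^{1/2}O_i\|_F\le\delta',\qquad B_i^\top B_i\preceq QM_iQ^\top.$$

Set $M'=\sum_ip_iM_i\in\mathcal C$. Stack the matrices $\sqrt{p_i}\,B_i$ vertically, and do the same with $\sqrt{p_i}\,H^{1/2}O_i$. The two stacks are within Frobenius distance $\delta'$, so (8) gives

$$m(Q)\le h(QM'Q^\top)\le h\Big(\sum_ip_iB_i^\top B_i\Big)\le h^\downarrow(H)+3\delta'.$$

Letting $\delta'\downarrow\delta$ and using (9) yields $h^\downarrow(H)\ge\bar m-4\delta$. The total failure probability is at most $9D^{-10n}$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Proof Outline

The first lemma shows that $\mathcal W$ detects anisotropy. The second shows that every compact metric improves when its rotations are averaged.

**Lemma 3.** *For $k\ge2$, every traceless symmetric $X\in\mathbb R^{k\times k}$ and every $b\in\mathbb R$ satisfy*

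$$\mathbb E_{w\in\mathcal W}|w^\top Xw+b|\ge\|X\|_F/16.$$

**Lemma 4.** *On the hard dataset, $L^*=5/8$. If $1\le R\le k/4$ and $M$ is $(R,\frac1{100})$-compact, then $\operatorname{tr}M\le1$, and $H=QMQ^\top$ satisfies*

$$h(H)-h^\downarrow(H)\ge\frac1{256\sqrt R}.$$

Apply Theorem 1 with $n=2k$. For spectral $\Omega$ there is no error term. In general, the condition $R\le cD/(k\log^2D)$ with small enough $c$ makes the error at most $1/(512\sqrt R)$. Lemma 4 then gives the claimed $M'$. For every $\gamma>0$, this matrix has a strictly smaller regularized objective than $M$, so $M$ is not a solution. ∎

### B.2 Proof of Lemma 3

Let $Y=w^\top Xw$. Its first four moments are those obtained with $w=\sqrt k\,g/\|g\|$ for a standard Gaussian $g$. In particular $\mathbb EY=0$. The Gaussian moments are

$$\mathbb E(g^\top Xg)^2=2\|X\|_F^2,\qquad\mathbb E(g^\top Xg)^4=12\|X\|_F^4+48\operatorname{tr}X^4\le60\|X\|_F^4.$$

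The length and direction of $g$ are independent. Therefore $\mathbb EY^2=\frac{2k}{k+2}\|X\|_F^2\ge\|X\|_F^2$ and $\mathbb EY^4\le60\|X\|_F^4$. For $X\ne0$, Hölder's inequality gives

$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\|X\|_F/8.$$

Finally, $|b|\le\mathbb E|Y+b|$ by Jensen's inequality, so $\mathbb E|Y|\le2\,\mathbb E|Y+b|$. ∎

### B.3 Proof of Lemma 4

Let $N=4H$, with diagonal blocks $N_1,N_2$ of traces $t_1,t_2$. Then $\mathbb E\,w^\top N_iw=t_i$ and

$$h(H)=\mathbb E\,\ell_1(w^\top N_1w)+\mathbb E\,\ell_2(w^\top N_2w),$$

where

$$\ell_1(x)=\tfrac12(1-x)_+,\qquad\ell_2(x)=\tfrac14(1-x)_++\tfrac14(1-x/2)_+.$$

**The traces.** For $x\ge0$,

$$\ell_1(x)+\tfrac x4=\tfrac14+\tfrac14|x-1|,\qquad\ell_2(x)+\tfrac x4\ge\tfrac38+\tfrac18|x-1|.$$

Since $\operatorname{tr}M\ge(t_1+t_2)/4$, every $M\succeq0$ satisfies

$$L_Q(M)\ge\tfrac58+\tfrac14|t_1-1|+\tfrac18|t_2-1|.$$

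The value $5/8$ is attained at $Q^\top Q/(4k)$, so $L^*=5/8$.

Now let $M$ be compact, and put $s=t_1+t_2-1$. Then $\operatorname{tr}M\le L_Q(M)\le1$, $|t_1-1|\le0.04$ and $|s-1|\le0.08$. Moreover, $M$ is the sum of two positive semidefinite matrices, one of rank at most $R$ and one of trace at most $0.01$. Compressing this decomposition and using (1) gives

$$\operatorname{tail}_R(N)\le0.04,\qquad\operatorname{tail}_R(N_1)\le0.04.\tag{10}$$

**Upper bound on $h^\downarrow(H)$.** Let $N^\circ=\frac1k\operatorname{diag}(I_k,sI_k)$. It has the same trace as $N$, and its eigenvalues lie in $[0.92/k,\,1.08/k]$.

By (10), the top $k$ eigenvalues of $N$ sum to at least $1.88$, and the bottom $k$ sum to at most $0.04$. For $j\le k$, the top $j$ therefore sum to at least $1.88j/k$, and the bottom $j$ to at most $0.04j/k$. Thus the spectrum of $N$ majorizes that of $N^\circ$.

A vector majorized by another is a convex combination of its permutations [20]. Hence $N^\circ\in\operatorname{conv}\{O^\top NO\}$, and

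$$h^\downarrow(H)\le h(N^\circ/4)=\ell_2(s).$$

**Lower bound on $h(H)$.** The convex function $\ell_2$ has a subgradient $-a$ at $s$ with $a\in[\frac18,\frac38]$. Since $t_2-s=1-t_1$,

$$\mathbb E\,\ell_2(w^\top N_2w)\ge\ell_2(s)+a(t_1-1).$$

Also $\ell_1(x)+a(x-1)\ge|x-1|/8$ for all $x$. With Lemma 3, this gives

$$h(H)\ge\ell_2(s)+\tfrac18\,\mathbb E|w^\top N_1w-1|\ge\ell_2(s)+\tfrac1{128}\big\|N_1-\tfrac{t_1}kI\big\|_F.$$

By (10), the top $R$ eigenvalues of $N_1-\frac{t_1}kI$ sum to at least $t_1(1-R/k)-0.04\ge\frac12$. Its Frobenius norm is therefore at least $1/(2\sqrt R)$. Subtracting the two bounds proves the lemma. ∎

## Appendix C. Proof of Theorem 3

### C.1 Proof Outline

By (4),

$$0\le-\Omega_G(M)\le\|G\|_F\sqrt{\operatorname{tr}M}.\tag{11}$$

So the objective is continuous and coercive, and minimizers exist. The next lemma controls the tail of a minimizer through the spectrum of its mean.

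**Lemma 5.** *Let $(G,\widehat M)$ be any random pair in which $G$ is distributed as in Section 4.2 and $\widehat M$ minimizes $L+\gamma\Omega_G$. Put $\overline M=\mathbb E\widehat M$. Then $\operatorname{tr}\overline M\le3$, and for every integer $q\ge0$,*

$$\mathbb E\operatorname{tail}_{r+q}(\widehat M)\le\frac1\gamma\sqrt{\frac{2D\,\lambda_{q+1}(\overline M)}r},$$

*where $\lambda_i=0$ for $i>D$.*

Comparing $\widehat M$ with a minimizer of $L$ and using (11) gives

$$L(\widehat M)\le L^*+\gamma\|G\|_F\big(\operatorname{tr}\widehat M\big)^{1/2}.$$

Since $\mathbb E\|G\|_F^2=1$, Cauchy–Schwarz proves the loss bound. Taking $q=r$ and using $\lambda_{r+1}(\overline M)\le3/r$ proves the first tail bound.

On the hard dataset, $L$ is invariant under signed permutations within each of the two signal blocks, and under orthogonal maps of their complement. Let $U$ be uniform on this compact group and independent of $(G,\widehat M)$. The pair $(GU,U^\top\widehat MU)$ satisfies the hypotheses of Lemma 5, and its second entry has the same spectrum as $\widehat M$.

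The mean of $U^\top\widehat MU$ is block diagonal and scalar on each of the three subspaces. Their dimensions are $k$, $k$ and $D-2k\ge k$, so its largest eigenvalue is at most $3/k$. Taking $q=0$ proves the second tail bound. ∎

### C.2 Proof of Lemma 5

Comparison with $M=0$ gives $\operatorname{tr}\widehat M\le1+\gamma\|G\|_F(\operatorname{tr}\widehat M)^{1/2}$. Hence $\operatorname{tr}\widehat M\le2+\gamma^2\|G\|_F^2$, and $\operatorname{tr}\overline M\le3$.

Let $A=((G\widehat MG^\top)^\dagger)^{1/2}G\widehat M$, which attains the maximum in (4). Define

$$T=\widehat M-A^\top A\succeq0,\qquad\overline T=\mathbb ET,\qquad W=\overline M^{1/2}.$$

We bound $\overline T$ by estimating the expected optimal value from both sides.

**Upper estimate.** Use the competitor $A_0^\top A_0$ with $A_0=\sqrt D\,GW$. By (3), its expected loss is at most $L(\overline M)+1/\sqrt{2r}$. Since $\mathbb E\,G^\top G=I/D$, we have $\mathbb E\langle G,A_0\rangle=\operatorname{tr}W/\sqrt D$. Thus

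$$\mathbb E\big[L(\widehat M)+\gamma\Omega_G(\widehat M)\big]\le L(\overline M)+\frac1{\sqrt{2r}}-\frac{\gamma\operatorname{tr}W}{\sqrt D}.\tag{12}$$

**Lower estimate.** Since $\mathbb E\,A^\top A\preceq\overline M$, the rows of $A$ lie in the range of $W$ almost surely. The arithmetic–geometric mean inequality gives

$$\langle G,A\rangle\le\frac{\sqrt D}2\operatorname{tr}(GWG^\top)+\frac1{2\sqrt D}\operatorname{tr}(AW^\dagger A^\top).$$

Take expectations, and use $\mathbb E\,A^\top A=W^2-\overline T$ and $\mathbb E\,L(\widehat M)\ge L(\overline M)$. This yields

$$\mathbb E\big[L(\widehat M)+\gamma\Omega_G(\widehat M)\big]\ge L(\overline M)-\frac{\gamma\operatorname{tr}W}{\sqrt D}+\frac{\gamma\operatorname{tr}(W^\dagger\overline T)}{2\sqrt D}.\tag{13}$$

Together, (12) and (13) give

$$\operatorname{tr}(W^\dagger\overline T)\le\gamma^{-1}\sqrt{2D/r}.\tag{14}$$

**The tail.** Assume $q<D$, since otherwise the tail is zero. Let $P$ project onto the top $q$ eigenvectors of $\overline M$. Let $\Pi$ project onto the orthogonal complement of the span of the rows of $A$ and the range of $P$. Its kernel has dimension at most $r+q$, so by (1),

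$$\operatorname{tail}_{r+q}(\widehat M)\le\operatorname{tr}(\Pi\widehat M)=\operatorname{tr}(\Pi T)\le\operatorname{tr}\big((I-P)T\big).$$

Because $0\preceq\overline T\preceq\overline M$, the matrix $\overline T$ vanishes on the kernel of $\overline M$. Working in an eigenbasis of $\overline M$,

$$\operatorname{tr}\big((I-P)\overline T\big)\le\sqrt{\lambda_{q+1}(\overline M)}\,\operatorname{tr}(W^\dagger\overline T).$$

Taking expectations in the tail bound and applying (14) completes the proof. ∎
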